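# Approximating Paired Permutation p-Values for Additive Scores in $\tilde O(N+\varepsilon^{-2/3-\tau})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired permutation test is a standard way to compare two NLP systems. Its exact dynamic programs take time proportional to the range $L$ of the sentence scores, which is prohibitive for high-precision metrics. Monte Carlo needs order $\varepsilon^{-2}$ samples for error $\varepsilon$, and the best approximation algorithm we know of takes $\tilde O(N+\varepsilon^{-1})$ time on $N$ sentences. In this paper, we make the cost sublinear in $1/\varepsilon$. For any metric that sums sentence scores in $\{0,\dots,L\}$ and any fixed $\tau>0$, a randomized algorithm finds the p-value within $\pm\varepsilon$ in $\tilde O(N+\varepsilon^{-2/3-\tau})$ time. Here $\tilde O$ hides a $\tau$-dependent power of $\log(NL/\varepsilon)$. Relative error $\varepsilon$ costs $\tilde O(N+\varepsilon^{-2/3-\tau}\log^3(2/p))$. The additive bound extends to the null expectation of any black-box monotone $[0,1]$-valued function of the signed score difference. For that more general problem, the exponent $2/3$ is optimal.

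## 1 Introduction

Claims that one NLP system outperforms another are often supported by a paired permutation test (Yeh, 2000; Dror et al., 2018). The p-value is usually estimated by Monte Carlo (MC) sampling. Anonymous (n.d.) found that the relative error of this estimate remains troublesome after tens of thousands of samples. They proposed an exact $O(LN^2)$ dynamic program (DP) for accuracy, and Zmigrod et al. (2022) reach $\tilde O(LN)$ with the fast Fourier transform (FFT).

These algorithms need small integer scores. A learned metric with $B$-bit sentence scores has $L=2^B$, and exact testing becomes a #P-hard knapsack counting problem. Rounding the scores gives no general guarantee, because many swaps may nearly tie with the observed effect. The question behind the comparison of exact and MC tests therefore remains: how much accuracy can a given amount of computation buy, whatever the scores are?

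The best answer we know of is due to Chen et al. (2026), who obtain additive error $\varepsilon$ in $\tilde O(N+1/\varepsilon)$ time. The term $1/\varepsilon$ is a natural stopping point, since it is the size of a table that describes a general distribution function within $\varepsilon$.

We show that a p-value costs polynomially less than such a table. For additive metrics, we replace $1/\varepsilon$ by $\varepsilon^{-2/3-\tau}$, nearly the cube root of the MC sample size (Theorem 1). The same holds for relative error, with a factor $\log^3(2/p)$ on this term (Theorem 2). To our knowledge, the latter also gives the first fully polynomial randomized approximation scheme for counting knapsack solutions whose time is sublinear in $1/\varepsilon$. In App. B, we extend the additive bound to black-box monotone functions, where the exponent $2/3$ cannot be lowered.

Our algorithm combines the DP with sampling. We compress each row of the DP to $O(R)$ entries, which introduces errors of size $1/R$. We then estimate those errors from $R$ samples, which leaves $R^{-3/2}$ per row. With one row per sentence, this would cost $NR$. Our main structural result shows that few sentences need a row of their own.

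## 2 Paired Permutation Test

Systems A and B receive scores $a_i,b_i\in\{0,\dots,L\}$ on sentences $i=1,\dots,N$. The observed effect is $o=|\sum_i(a_i-b_i)|$.

**Definition 1.** *Swap $a_i$ with $b_i$ with probability $1/2$, independently for each $i$. The **p-value** $p$ is the probability that the resulting effect is at least $o$.*

Anonymous (n.d.) writes the opposite inequality. We use the conventional upper tail, as do Zmigrod et al. (2022).

If $o=0$, then $p=1$. Otherwise, put $w_i=|a_i-b_i|$, discard the sentences with $w_i=0$, and let $W=\sum_iw_i$. By symmetry,

$$p=2\,\mathbb P(S\le T),\qquad S=\sum_iw_iz_i,\qquad T=\frac{W-o}{2},\tag{1}$$

where the $z_i$ are independent fair bits and $T$ is an integer with $0\le T<W/2$. Our algorithms use only (1). They therefore also count knapsack solutions, with larger capacities handled by complementation.

**Approximating the test.** Given $\varepsilon\in(0,1/2)$, an estimate $\hat p$ has *additive error* $\varepsilon$ if $|\hat p-p|\le\varepsilon$. It has *relative error* $\varepsilon$ if $|\hat p-p|\le\varepsilon p$. We measure our algorithms in bit operations.

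## 3 Fast Test for Additive Scores

Fix $\gamma\in(0,1/10]$, to be chosen from $\tau$. Let $\Lambda=C\log(NL/\varepsilon)$, where $C$ is large enough in terms of $\gamma$, and let $\eta=e^{-\Lambda}$. The notation $\tilde O$ hides $\Lambda^{O_\gamma(1)}$. The table size $R$ is an integer with $\Lambda^{5/\gamma}\le R\le e^{\Lambda/C_0}$, for a large absolute constant $C_0$. We put $h=\lceil R^\gamma\rceil$, so that $\Lambda^5\le h\le R$.

**Tilting.** Small p-values are handled by exponential tilting, as in Keich (2005). For $\lambda\ge0$, let $\theta_i=\lambda w_i$. Under $\mathbb P_\lambda$, the bits are independent, and $z_i=1$ with probability $q_i=1/(1+e^{\theta_i})$.

A sentence is **biased** if $\theta_i^2>1/(2\Lambda)$, and **near-fair** otherwise. Near-fair sentences have $q_i\in[1/4,1/2]$. Each biased sentence forms its own **block**. We group the near-fair sentences greedily into blocks with $\sum\theta_i^2\le1/\Lambda$, all but one of which have $\sum\theta_i^2\ge1/(2\Lambda)$. Let $m$ be the total number of blocks. For additive error we take $\lambda=0$, so $m=1$.

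**Scales.** Following Chen et al. (2026), we split the threshold in (1) into smooth pieces at dyadic scales. Write $e(t)=\exp(2\pi\mathrm it)$ and $\hat f(\xi)=\int f(x)e(-x\xi)\,dx$.

**Definition 2.** *A **bump** is a smooth real function $f$ with $|f(x)|+|f'(x)|=O(e^{-|x|/4})$ and $|\hat f(\xi)|=O(e^{-2\pi^2|\xi|})$, such that $\hat f$ can be evaluated in time polynomial in the precision.*

The basic bump is $\kappa(x)=\operatorname{sech}(x/2)$. Its transform $\hat\kappa(\xi)=2\pi\operatorname{sech}(2\pi^2\xi)$ is a probability density. At a scale $\delta>0$, put $x_i=w_i/\delta$ and $X_I=\sum_{i\in I}x_iz_i$. Write $X$ for the sum over all sentences. The $x_i$ will always be dyadic rationals with $O(\Lambda)$ bits.

**Sentences that need their own row.** For a set $I$ of near-fair sentences, define

$$\chi_I(\xi)=\prod_{i\in I}\Big(1-\tfrac{15}{64}\sin^2(\pi x_i\xi)\Big),\qquad \rho(I)=\int\chi_I\hat\kappa .$$

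The number $\rho(I)$ controls the concentration of $X_I$. Indeed, $|\mathbb E\,e(x_iz_i\xi)|^2\le1-\frac34\sin^2(\pi x_i\xi)$, so $|\mathbb E\,e(X_I\xi)|\le\chi_I(\xi)$. Fourier inversion gives, for every bump $f$,

$$\sup_y|\mathbb E f(X_I+y)|=O(\rho(I)).\tag{2}$$

The **sensitivity** of $i\in I$ is

$$s_i=\frac1{\rho(I)}\int\sin^2(\pi x_i\xi)\,\chi_I(\xi)\hat\kappa(\xi)\,d\xi .$$

A **cell** is an interval $[k,k+1)$ with $k\in\mathbb Z$. A random variable is **$H$-sparse** if some union of at most $H$ cells contains it with probability at least $1-\eta$.

**Proposition 1.** *Let $I$ be a set of near-fair sentences with $\rho(I)\ge1/R$. Then $\sum_{i\in I}s_i\le5\log R$. If $I'\subseteq I$ and $s_i\le h^{-3}$ for all $i\in I'$, then $X_{I'}$ is $H$-sparse for*

$$H=64\pi R\,(17\Lambda^2)^{6/\gamma}=\tilde O(R).$$

Thus, after removing $O(h^3\log R)$ sentences, almost all the probability lies in $\tilde O(R)$ cells. This is an inverse Littlewood–Offord statement. Its proof borrows dissociated sets from Tao and Vu (2009), and Fourier level sets from Halász (1977) and Nguyen and Vu (2011). What matters here is that the exceptional sentences are identified by numbers we can compute quickly.

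**Correcting the DP.** The sentences in $I'$ are **soft**. We process them together, through $g(y)=\mathbb Ef(X_{I'}+y)$. The other sentences of $I$, together with all biased sentences, are **hard**. Number them $1,\dots,K$. The DP step for hard sentence $j$ is

$$(P_jG)(y)=(1-q_j)G(y)+q_jG(y+x_j).$$

Let $A$ be an independent offset, which will encode the threshold. Let $Y_K$ be $A$ plus the sum of $x_iz_i$ over the sentences that are neither soft nor hard, and let $Y_{j-1}=Y_j+x_jz_j$. For any bounded functions $G_0,\dots,G_K$, we have $\mathbb E\,G_{j-1}(Y_{j-1})=\mathbb E\,(P_jG_{j-1})(Y_j)$. Hence

$$\mathbb Ef(X+A)=\mathbb E\,(g-G_0)(Y_0)+\sum_{j=1}^K\mathbb E\,(P_jG_{j-1}-G_j)(Y_j)+\mathbb E\,G_K(Y_K).\tag{3}$$

This is a control variate identity of the kind used by Henderson and Glynn (2002). Figure 1 chooses the $G_j$ so that every term is either uniformly small or directly computable.

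```
def one_scale(x, q, f, A, R):
    I  ← a prefix of the near-fair sentences with 1/R ≤ ρ(I) ≤ 4/R,
         or all of them, provided that ρ(I) ≥ 1/R
    I' ← the sentences of I with low sensitivity
    G_0 ← a step function within O(1/R) of g
    for j ∈ 1, ..., K:
        G_j ← compress(P_j G_{j-1})
    return an estimate of (3) from R pairwise independent samples
```

*Figure 1: Compressed dynamic program with a sampled correction, at one scale.*

**Proposition 2.** *Let $f$ be a bump. Let $A$ be independent of $X$ and uniform on a given list of at most $R$ dyadic rationals with $O(\Lambda)$ bits. Put $k=m+h^3\Lambda$. With probability at least $1-\sqrt\eta$, we can estimate $\mathbb E_\lambda f(X+A)$ within $O(kR^{-3/2})$ in $\tilde O(N+kR)$ time.*

Summing over the scales gives our main results. The proofs are in App. A.

**Theorem 1.** *Fix $\tau>0$. Given scores in $\{0,\dots,L\}$ and $\varepsilon\in(0,1/2)$, a randomized algorithm returns $p$ with additive error $\varepsilon$ in $\tilde O(N+\varepsilon^{-2/3-\tau})$ time, with probability at least $0.99$.*

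**Theorem 2.** *Fix $\tau>0$. On the same input, a randomized algorithm returns $p$ with relative error $\varepsilon$ in $\tilde O(N+\varepsilon^{-2/3-\tau}\log^3(2/p))$ time, with probability at least $0.99$. It needs no prior bound on $p$.*

### 3.1 Practical Implementation

The algorithms use FFTs, Walsh–Hadamard transforms and sorted lists of $\Lambda^{O(1)}$-bit numbers. However, the logarithmic factors in our analysis are large and grow as $\tau$ decreases. We have not implemented the algorithms, and we claim no speedup at current test set sizes.

## 4 Comparison with Earlier Methods

| Method | Error | Time |
|---|---|---|
| Anonymous (n.d.) | none | $O(LN^2)$ |
| Zmigrod et al. (2022) | none | $\tilde O(LN)$ |
| MC | additive | $O(N\varepsilon^{-2})$ |
| Chen et al. (2026, Theorem 4.1) | additive | $\tilde O(N+\varepsilon^{-1})$ |
| **Theorem 1** | additive | $\tilde O(N+\varepsilon^{-2/3-\tau})$ |
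| MC | relative | $O(N\varepsilon^{-2}/p)$ |
| Gopalan et al. (2011), deterministic | relative | $\tilde O(N^3\varepsilon^{-1})$ |
| Feng and Jin (2025) | relative | $\tilde O(N^{3/2}\varepsilon^{-2})$ |
| **Theorem 2** | relative | $\tilde O(N+\varepsilon^{-2/3-\tau}\log^3(2/p))$ |

*Table 1: Cost of evaluating (1). Earlier bounds count arithmetic or word operations.*

**Error in near-linear time.** Suppose that $\log L$ is polylogarithmic in $N$. In $\tilde O(N)$ time, the previous bound gives additive error $N^{-1}$. Theorem 1 gives $N^{-c}$ for every fixed $c<3/2$. Near $p=0.05$, MC needs order $N^{2c}$ samples to match this.

**Limits of the comparison.** Chen et al. (2026) also treat arbitrary biases and random subsets of fixed size, which we do not. When $p$ is exponentially small and $\varepsilon$ is moderate, their almost-linear knapsack scheme and that of arXiv:2612.19605 are faster than Theorem 2.

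**Room for improvement.** Approximating $\mathbb P(S\le T)$ within $2^{-N-2}$ counts knapsack solutions exactly. An exponent of $1/2$ would therefore match the $2^{N/2}$ bound of Horowitz and Sahni (1974), which was only recently beaten even for Subset Sum (see Li and Ye, 2026). Our lower bound in App. B does not apply to a single known threshold.

## 5 Conclusion

For additive metrics, a randomized algorithm finds the paired permutation p-value within $\pm\varepsilon$ in time near-linear in $N$, polylogarithmic in $L$ and sublinear in $1/\varepsilon$. Relative error costs at most an additional factor of $\log^3(2/p)$. We leave open the optimal exponent for p-values themselves, and whether similar bounds hold for non-additive metrics such as corpus-level $F_1$.

## References

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

arXiv:2612.19605. 2026. A nearly linear-time FPRAS for counting knapsack.

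L. Chen, B. Ma, Y. Mao, and G. Zhang. 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

R. Dror, G. Baumer, S. Shlomov, and R. Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *ACL*.

J.-M. Droz. 2018. Fast computation of p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests. arXiv:1807.10046.

A. Dutt and V. Rokhlin. 1993. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.*, 14.

W. Feng and C. Jin. 2025. Approximately counting knapsack solutions in subquadratic time. In *SODA*.

O. Goldreich and L. Levin. 1989. A hard-core predicate for all one-way functions. In *STOC*.

P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. 2011. An FPTAS for #Knapsack and related counting problems. In *FOCS*.

G. Halász. 1977. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8.

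S. Henderson and P. Glynn. 2002. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 27.

E. Horowitz and S. Sahni. 1974. Computing partitions with applications to the knapsack problem. *J. ACM*, 21.

C. Jin and H. Wu. 2019. A simple near-linear pseudopolynomial time randomized algorithm for subset sum. In *SOSA*.

U. Keich. 2005. sFFT: A faster accurate computation of the p-value of the entropy score. *J. Comput. Biol.*, 12.

B. Li and L. Ye. 2026. Subset Sum via partial match. arXiv:2610.10446.

H. Nguyen and V. Vu. 2011. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 226.

E. Novak. 1992. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.*, 115.

J. M. Steele. 1986. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14.

T. Tao and V. Vu. 2009. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169.

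A. Yeh. 2000. More accurate tests for the statistical significance of result differences. In *COLING*.

R. Zmigrod, T. Vieira, and R. Cotterell. 2022. Exact paired-permutation testing for structured test statistics. In *NAACL*.

## A Proofs for §3 (Fast Test for Additive Scores)

For large $C$ and $C_0$, each algorithm below performs at most $e^{\Lambda/10}$ operations, and its target error is at least $e^{-\Lambda/10}$. Numerical errors, total variation errors and failure probabilities of size $O(\eta)$ per operation are therefore harmless. We call them *negligible*. Sample points and breakpoints are stored exactly as dyadic rationals. Other numbers are stored to $\Lambda^{O(1)}$ bits.

Let $\Pi_I=\sum_{i\in I}x_i(\zeta_i-\zeta_i')$, where all $\zeta_i,\zeta_i'$ are independent Bernoulli$(1/16)$ variables. Its characteristic function is $\chi_I$, so

$$\rho(I)=\mathbb E\,\kappa(\Pi_I),\qquad s_i=\frac12\Big(1-\frac{\mathbb E\,\kappa(\Pi_I+x_i)}{\rho(I)}\Big).\tag{4}$$

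### A.1 Soft Sentences Have a Sparse Sum

*Proof of Proposition 1.* Let $\mu$ be the probability measure with density $\chi_I\hat\kappa/\rho(I)$. This density is at most $R\hat\kappa\le2\pi R$. By Jensen's inequality,

$$\tfrac{15}{64}\sum_{i\in I}s_i\le\mathbb E_\mu\log\frac1{\chi_I}\le\log\mathbb E_\mu\frac1{\chi_I}=\log\frac1{\rho(I)}\le\log R .$$

This proves the first claim.

Let $\langle t\rangle\in[-1/2,1/2)$ be the representative of $t$ modulo 1, so that $|\langle t\rangle|\le\frac12|\sin\pi t|$. Define

$$v(\xi)=\big(\xi,(\langle x_i\xi\rangle)_{i\in I'}\big),\qquad d(\xi)=\|v(\xi)\|_2,\qquad\Omega=\{\xi:d(\xi)\le1/\Lambda\}.$$

The function $d$ is even and subadditive, and $d(\xi-\xi')\le\|v(\xi)-v(\xi')\|_2$. We first bound the Lebesgue measure $|\Omega|$ from below, and then deduce sparsity.

*Step 1: few generators.* Let $D\subseteq I'$ be a maximal set such that distinct subsets of $D$ have $x$-sums at least $h^{-2}$ apart. Condition on all the variables in $\Pi_I$ except $(\zeta_j)_{j\in D}$. Then $\Pi_I$ takes $h^{-2}$-separated values, each with probability at most $(15/16)^{|D|}$. By (4),

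$$1/R\le\rho(I)\le O(h^2)\,(15/16)^{|D|}.$$

Thus $|D|=O(\log R)$, and so $|D|+1\le\Lambda$. By maximality, each $i\in I'$ has a representation

$$x_i=\sum_{j\in D}c_{ij}x_j+r_i,\qquad c_{ij}\in\{-1,0,1\},\quad|r_i|<h^{-2}.$$

*Step 2: typical frequencies.* Let $\mathcal G$ be the set of $\xi$ satisfying

$$|\xi|\le\Lambda,\qquad\sum_{i\in I'}\langle x_i\xi\rangle^2\le\Lambda,\qquad\sum_{j\in D}|\langle x_j\xi\rangle|\le3\Lambda h^{-3/2}.$$

Each condition fails with $\mu$-probability at most $1/6$. For the first, use the decay of $R\hat\kappa$. For the others, use Markov's inequality: the two sums have means at most $\frac54\log R$ and $\frac12\Lambda h^{-3/2}$. Hence $|\mathcal G|\ge1/(4\pi R)$.

For $\xi\in\mathcal G$, the number $\sum_jc_{ij}\langle x_j\xi\rangle+r_i\xi$ is congruent to $x_i\xi$ modulo 1. Its absolute value is at most $4\Lambda h^{-3/2}<1/2$, so it equals $\langle x_i\xi\rangle$. Consequently, $v(\mathcal G)$ lies in a linear space of dimension at most $|D|+1\le\Lambda$. Its vectors have norm at most $2\Lambda$, and every coordinate but the first has absolute value at most $4\Lambda h^{-3/2}$.

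*Step 3: covering and packing.* Choose $\xi_1,\dots,\xi_r\in\mathcal G$ greedily, with each $v(\xi_j)$ farther than $1/(4\Lambda)$ from the span of its predecessors. Stop when no further choice exists. By Step 2, $r\le\Lambda$.

Every point of $v(\mathcal G)$ is within $1/(4\Lambda)$ of the final span. The ball of radius $2\Lambda$ in that span can be covered by $(17\Lambda^2)^r$ balls of radius $1/(4\Lambda)$. So $\mathcal G$ is covered by that many sets on which $v$ has diameter at most $1/\Lambda$. Each lies in a translate of $\Omega$, whence

$$|\Omega|\ge\frac{(17\Lambda^2)^{-r}}{4\pi R}.\tag{5}$$

Now let $\xi=8\sum_jn_j\xi_j$, where the integers $n_j$ are not all zero and $|n_j|<h$. Apart from the first, the coordinates of $8\sum_jn_jv(\xi_j)$ have absolute value at most $32\Lambda^2h^{-1/2}<1/2$. This vector therefore equals $v(\xi)$. Considering the last nonzero $n_j$ shows that $d(\xi)>2/\Lambda$.

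It follows that the $h^r$ sets $\Omega+8\sum_jn_j\xi_j$, with $0\le n_j<h$, are disjoint. They lie in an interval of length $17\Lambda^2h$. Together with (5), this gives

$$h^{r/2}\le\Big(\frac h{17\Lambda^2}\Big)^r\le68\pi\Lambda^2hR\le R^3 .$$

Thus $r\le6/\gamma$, and (5) yields $16/|\Omega|\le H$.

*Step 4: sparsity.* Let $X'_{I'}=\sum_{i\in I'} x_iz_i'$ be an independent copy of $X_{I'}$. For $\xi\in\Omega$,

$$\xi(X_{I'}-X'_{I'})\equiv\sum_{i\in I'}\langle x_i\xi\rangle(z_i-z_i')\pmod1 .$$

By Hoeffding's inequality, the right side exceeds $1/8$ in absolute value with probability at most $2e^{-\Lambda^2/128}\le\eta/10$. By Markov's inequality, with probability at least $1-\eta$ this happens on at most a tenth of $\Omega$. On that event, the function

$$F(y)=\frac1{|\Omega|}\int_\Omega\cos(2\pi\xi y)\,d\xi$$

satisfies $F(X_{I'}-X'_{I'})\ge0.9/\sqrt2-0.1>1/2$. Hence some $y_0$ satisfies $\mathbb P(F(X_{I'}-y_0)>1/2)\ge1-\eta$.

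Since $\Omega$ is symmetric, Plancherel's theorem gives $\int F^2=1/|\Omega|$. Also, $|F'|\le2\pi/\Lambda\le1/4$. A cell containing a point $y$ with $F(y-y_0)>1/2$ thus contributes at least $1/16$ to $\int F(y-y_0)^2dy$. There are at most $16/|\Omega|\le H$ such cells. ∎

### A.2 Three Subroutines

Part (a) of the first lemma is a batched version of the random periodization method of Chen et al. (2026). Computing a product through power sums follows Jin and Wu (2019).

**Lemma 1.** *Let $Z=\sum_ix_iz_i$ have at most $2N$ terms, with weights of either sign and independent bits of means $q_i\le1/2$. Let $f$ be a bump and $g(y)=\mathbb Ef(Z+y)$. Suppose we are given $1\le H\le e^{\Lambda/10}$ and $M$ points with $O(\Lambda)$ bits. In $\tilde O(N+M+H)$ time, with negligible failure probability, we can evaluate $g$ at all the points (a) within $1/H$, and (b) within $O(\eta)$ if $Z$ is $H$-sparse.*

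*Proof.* We use the nonuniform FFT (Dutt and Rokhlin, 1993). It applies the matrix $(e(\ell\alpha_i))_{i\le M,\,|\ell|\le Q}$, or its transpose, to a vector $c$ with entrywise error $2^{-b}\|c\|_1$. Its cost is $(M+Q)\operatorname{poly}(b+\log MQ)$. To obtain this bound, round the $\alpha_i$ to a grid of mesh about $1/(8Q)$, expand the remainder to order $O(b)$, and run one FFT per order.

Let $\varphi(\xi)=\mathbb E\,e(Z\xi)=\prod_i(1+u_i)$, where $u_i=q_i(e(x_i\xi)-1)$. For an integer $Q$, we first compute $\varphi(\ell/Q)$ for all $|\ell|\le Q\Lambda$ in $\tilde O(N+Q)$ time. After binomial expansion, nonuniform FFTs give $V=\sum_i|u_i|^2$ and the power sums $p_n=\sum_iu_i^n$, for $n=O(\Lambda)$, at all these frequencies. We have

$$|1+u_i|^2=1-\frac{1-q_i}{q_i}|u_i|^2\le1-|u_i|^2 .$$

So if $V>4\Lambda$, then $|\varphi|\le\eta^2$ and we output zero. Otherwise, consider the entire function

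$$\Phi(t)=\prod_i(1+tu_i)e^{-tu_i}.$$

Since $|1+u|^2\le e^{2\operatorname{Re}u+|u|^2}$, we have $|\Phi(t)|\le e^{2V}$ on $|t|=2$. By Cauchy's estimate, $O(\Lambda)$ Taylor coefficients determine $\Phi(1)$ within $\eta^2$. We compute them from the formal identity $\Phi(t)=\exp\big(\sum_{n\ge2}(-1)^{n-1}p_nt^n/n\big)$. Intermediate values have size $e^{O(\Lambda^2)}$, so $\Lambda^{O(1)}$ bits suffice. Finally, $\varphi=e^{p_1}\Phi(1)$, and $|e^{p_1}|\le1$.

Poisson summation gives

$$\sum_{n\in\mathbb Z}g(y+nQ)=\frac1Q\sum_{\ell\in\mathbb Z}\hat f(\ell/Q)\,\varphi(\ell/Q)\,e(\ell y/Q).$$

The terms with $|\ell|>Q\Lambda$ are negligible. One more nonuniform FFT evaluates the remaining sum at all $M$ points.

Fix a query $y$. The left side differs from $g(y)$ by

$$O\Big(\sum_{k\ne0,\;Q\mid k}\nu_k\Big),\qquad\text{where}\quad\nu_k=\mathbb E\,e^{-|Z+y+k|/4},\quad\sum_{k\in\mathbb Z}\nu_k=O(1).$$

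Up to $O(\eta)$, only $|k|\le e^{O(\Lambda)}$ contribute. Each such $k\ne0$ has $O(\Lambda)$ prime factors. Draw $Q$ uniformly from the first $\lceil C_1H\Lambda^2\rceil$ primes, for a large constant $C_1$. Then $Q=\tilde O(H)$, and $Q$ divides a given such $k$ with probability $O(1/(C_1H\Lambda))$.

Markov's inequality gives (a) with probability $0.9$. If $Z$ is $H$-sparse, all but $O(\eta)$ of $\sum_k\nu_k$ comes from $O(H\Lambda)$ integers. With probability $0.9$, no nonzero one is divisible by $Q$, which gives (b). For each query, take the median over $O(\Lambda)$ independent primes. ∎

The next lemma uses the standard pairwise independent sample space associated with the Goldreich–Levin (1989) theorem. Droz (2018) also generates many permutation resamples with one fast transform.

**Lemma 2.** *For any set $I$ of sentences, we can generate $O(R)$ copies of $X_I$ under $\mathbb P_\lambda$ in $\tilde O(N+mR)$ time. Each pair is within total variation distance $O(m\eta)$ of two independent copies.*

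*Proof.* We treat the blocks independently and add the results. Biased sentences are sampled directly.

Let $B$ be the intersection of $I$ with a near-fair block. Index the samples by $t\in\mathbb F_2^r$, with $2^r=\Theta(R)$. For $i\in B$, draw uniform $\alpha_i\in\mathbb F_2^r$ and $c_i\in\mathbb F_2$, and put $z_i(t)=\alpha_i\cdot t+c_i$. For $t\ne t'$, the vectors $z(t)$ and $z(t')$ are independent and uniform. One Walsh–Hadamard transform computes $\sum_{i\in B}x_i(-1)^{z_i(t)}$, and hence $X_B$, for all $t$ in $\tilde O(|B|+R)$ time. Another computes $Z=\sum_{i\in B}\theta_i(z_i-\frac12)$.

The density of the tilted law with respect to the fair law is proportional to $e^{-Z}$. Under either law, $|\mathbb EZ|\le1/4$, so Hoeffding's inequality gives $\mathbb P(|Z|>1)\le2\eta$. Accept each proposal, using a fresh coin, with probability $e^{-Z-1}\mathbb 1[|Z|\le1]$. The acceptance rate is bounded below by a constant. An accepted proposal has the tilted law conditioned on $|Z|\le1$.

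Run $O(\Lambda)$ independent rounds, and let each index keep its first accepted proposal. Any two indices see independent sequences of proposals and coins, which proves the claim. ∎

**Lemma 3.** *Suppose that $X_{I'}$ is $H$-sparse for a given $H=\tilde O(R)$. Let $g(y)=\mathbb Ef(X_{I'}+y)$ for a bump $f$. In $\tilde O(N+mR)$ time, with negligible failure probability, we can construct a step function $G_0$ with $\tilde O(R)$ steps, total variation $O(1)$, and $\|g-G_0\|_\infty=O(1/R)$.*

*Proof.* The function $\operatorname{sech}(x/4)$ is a bump. Put $\bar g(k)=\mathbb E\operatorname{sech}((X_{I'}+k)/4)$. Then $|g|+|g'|=O(\bar g(k))$ on $[k,k+1)$, and $\sum_{k\in\mathbb Z}\bar g(k)=O(1)$.

Call a cell *heavy* if it contains $X_{I'}$ with probability at least $1/R$. By Chebyshev's inequality, $10R$ samples from Lemma 2 hit a given heavy cell with probability at least $0.8$. Thus $O(\Lambda)$ independent batches hit all heavy cells, except with negligible probability. Let $\mathcal K$ consist of the $\tilde O(R)$ integers $k$ for which $-k$ is within $5\Lambda+2$ of a sample. If $k\notin\mathcal K$, no heavy cell is within $5\Lambda$ of $-k$, so $\bar g(k)=O(1/R)$. Set $G_0=0$ on $[k,k+1)$ for these $k$.

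For $k\in\mathcal K$, compute $\bar g(k)$ by Lemma 1(b). Split $[k,k+1)$ into $\Theta(1+R\bar g(k))$ equal dyadic pieces, which gives $\tilde O(R)$ pieces in all. On each piece, let $G_0$ be the value of $g$ at the left endpoint, again computed by Lemma 1(b). The bound on $g'$ gives error $O(1/R)$. The total variation is $O(\sum_k\bar g(k))=O(1)$. ∎

### A.3 One Scale

*Proof of Proposition 2.* We follow Figure 1.

*Choosing $I$.* Order the near-fair sentences arbitrarily. By (4) and Lemma 1(a), we can estimate $\rho$ of any prefix within $1/R$. The empty prefix has $\rho=1$. Binary search finds a prefix $I$ whose estimate is at least $2/R$, and which either is the whole list or has a successor with estimate below $2/R$. In both cases, $\rho(I)\ge1/R$. Adding a sentence multiplies $\rho$ by at least $49/64$, so in the second case $\rho(I)\le4/R$.

*Choosing $I'$.* Use Lemma 1(a) to compute all the expectations in (4) within $1/(10h^3R)$. This takes $\tilde O(N+h^3R)$ time and determines every $s_i$ within $h^{-3}/4$. Let $I'$ consist of the sentences whose estimate is at most $h^{-3}/2$. By Proposition 1, $X_{I'}$ is $\tilde O(R)$-sparse and $|I\setminus I'|\le20h^3\log R\le h^3\Lambda$. There are at most $m$ biased sentences, so $K\le k$.

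*Building the rows.* Obtain $G_0$ from Lemma 3. The routine `compress` scans a step function from left to right, starting from its leftmost value. It holds its output constant until the input differs from it by more than $1/R$, and then resets the output to the input value.

This changes the function by at most $1/R$. It does not increase total variation, because the output values form a subsequence of the input values. The operator $P_j$ does not increase total variation either. Every jump of a compressed row exceeds $1/R$, so each $G_j$ with $j\ge1$ has $O(R)$ steps. All rows are built in $\tilde O(kR)$ time.

*Estimating (3).* Each integrand in (3), except the last, is uniformly $O(1/R)$. For the last term there are two cases.

- If $I$ contains all near-fair sentences, then $Y_K=A$. We compute $\mathbb E\,G_K(A)$ directly from the list.
- Otherwise, $\rho(I)\le4/R$. Every sentence of $I$ is soft or hard, so (2) gives $\|P_K\cdots P_1g\|_\infty=O(1/R)$. Each $P_j$ is a contraction in the supremum norm, so $\|G_K\|_\infty=O(k/R)$. We sample this term along with the others.

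In both cases, the sum of the sampled integrands is bounded by $O(k/R)$.

Generate $R$ pairwise independent copies of $(Y_0,\dots,Y_K)$. Use Lemma 2 for the sentences in $Y_K$, and draw $A$ and the hard bits afresh for each copy. Evaluate the step functions by binary search, and evaluate $g$ by Lemma 1(b). This takes $\tilde O(N+kR)$ time. Up to negligible terms, the sample mean is unbiased and has variance $O(k^2/R^3)$. Chebyshev's inequality and the median of $O(\Lambda)$ repetitions complete the proof. ∎

### A.4 Additive Error

Let $\sigma(x)=1/(1+e^x)$. For $0\le a\le1/4$, define

$$f_a(x)=e^{ax}\big(\sigma(x)-\sigma(x/2)\big).$$

These functions are bumps, uniformly in $a$. The decay in $x$ holds because $\sigma(x)-\sigma(x/2)$ and its derivative are $O(e^{-|x|/2})$. For the transform, put $s=a-2\pi\mathrm i\xi$. The identity $\int e^{sx}\sigma(x)\,dx=\pi/\sin\pi s$ holds for $0<\operatorname{Re}s<1$, and gives

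$$\hat f_a(\xi)=\frac{\pi}{\sin\pi s}-\frac{2\pi}{\sin2\pi s}=-\frac{\pi\tan(\pi s/2)}{\cos\pi s}.$$

The last expression extends to $a=0$ by continuity. In this range, $|\tan(\pi s/2)|\le1$ and $|\cos\pi s|\ge\cosh(2\pi^2\xi)/\sqrt2$, as required.

We may assume $\tau\le1/3$. Choose $\gamma$ so that

$$\frac{1+3\gamma}{3/2-3\gamma}\le\frac23+\tau.\tag{6}$$

*Proof of Theorem 1.* Take $\lambda=0$. For use in App. B, we allow $T$ to be independent of $S$ and uniform on a list of at most $R$ integers in $[-1,W]$. Let $U=S-T-\frac12$, so that $\frac12\le|U|\le W+1$.

Let $\delta_0$ be the least power of two above $(W+1)/\eta$. Put $\delta_j=2^{-j}\delta_0$, and let $J=O(\Lambda)$ be the least index with $\delta_J\le1/(4\Lambda)$. Then $\sigma(U/\delta_0)$ is within $\eta$ of $1/2$, and $\sigma(U/\delta_J)$ is within $\eta$ of $\mathbb 1[U<0]$. Telescoping gives

$$\mathbb P(S\le T)=\frac12+\sum_{j=1}^J\mathbb Ef_0(U/\delta_j)+O(\eta).$$

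Apply Proposition 2 to each term, with $A=-(T+\frac12)/\delta_j$ and $k=O(\Lambda R^{3\gamma})$. The total error is $O(\Lambda^2R^{3\gamma-3/2})$. It is at most $\varepsilon/2$ for

$$R=\Big\lceil\Lambda^{5/\gamma}+(C_2\Lambda^2/\varepsilon)^{1/(3/2-3\gamma)}\Big\rceil,$$

with $C_2$ a large constant. This $R$ is at most $e^{\Lambda/C_0}$ when $C$ is large. The time is $\tilde O(N+R^{1+3\gamma})$, and (1) and (6) finish the proof. ∎

### A.5 Relative Error

Now $T$ is the integer in (1), and again $U=S-T-\frac12$. Changing measure gives

$$\frac p2=\beta\,e^{\lambda(T+1/2)}\prod_i\frac{1+e^{-\theta_i}}2,\qquad\beta=\mathbb E_\lambda\big[e^{\lambda U}\mathbb 1[U<0]\big].\tag{7}$$

**Lemma 4.** *In $\tilde O(N)$ time, with negligible failure probability, we can find a dyadic $\lambda\ge1/(40W)$ with $O(\Lambda)$ bits such that $\beta\ge1/(50m)$ and $m=O(\Lambda\log(2/p))$.*

*Proof.* Let $F(\lambda)=\mathbb P_\lambda(S\le T)$. Then $F(0)\le1/2$. For $\lambda\ge\log4N$, we have $F(\lambda)\ge\mathbb P_\lambda(S=0)\ge3/4$. Moreover, $|F'|=|\operatorname{Cov}_\lambda(S,\mathbb 1[S\le T])|\le W$.

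Consider the positive multiples of a power of two in $(1/(40W),1/(20W)]$, up to the first one beyond $\log 4N$. We can estimate $F$ at any of them within $0.05$ from $O(\Lambda)$ ordinary samples. Binary search finds a point with estimate at least $1/2$ that either is the first point or follows one with estimate below $1/2$. At this point, $1/4\le F(\lambda)\le3/4$.

*Bounding $\beta$.* Let $U^B$ be obtained from $U$ by resampling block $B$. The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent blocks by half the sum of its expected squared changes under such resamplings. For $\mathbb 1[U<0]$, it gives

$$\frac3{16}\le\sum_B\mathbb P_\lambda(U<0<U^B).$$

For a biased sentence $i$, the event requires $-w_i<U<0$ and a resampled bit equal to 1. On this range of $U$, we have $q_i\le e^{-\theta_i}\le e^{\lambda U}$, so the probability is at most $\beta$.

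For a near-fair block, Hoeffding's inequality gives $\lambda(U^B-U)\le2$ except with probability $\eta$. The event then has probability at most $\mathbb P_\lambda(-2<\lambda U<0)+\eta\le e^2\beta+\eta$. Thus $3/16\le m(e^2\beta+\eta)$, which gives $\beta\ge1/(50m)$.

*Bounding $m$.* The ratio $\mathbb P_\lambda(z)/\mathbb P_0(z)$ decreases with $S$. So either it is at least 1 throughout $\{S\le T\}$, or it is at most 1 throughout $\{S>T\}$. In both cases,

$$\min\Big(\frac p2,\frac14\Big)\le\sum_z\min\big(\mathbb P_0(z),\mathbb P_\lambda(z)\big)\le\sum_z\sqrt{\mathbb P_0(z)\mathbb P_\lambda(z)}=\prod_i\sqrt{\frac{1+\operatorname{sech}(\theta_i/2)}2}.$$

The $i$th factor is at most $\exp(-c\min(1,\theta_i^2))$ for an absolute $c>0$. Hence $\sum_i\min(1,\theta_i^2)=O(\log(2/p))$. By the construction of the blocks, $m\le1+2\Lambda\sum_i\min(1,\theta_i^2)$. ∎

*Proof of Theorem 2.* Take $\lambda$ from Lemma 4. The factor multiplying $\beta$ in (7) can be computed through its logarithm, with negligible relative error. It suffices to estimate $\beta$ within $\varepsilon/(100m)$.

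Put $\delta_j=2^{-j}/(2\lambda)$, and let $J=O(\Lambda)$ be the least nonnegative index with $\delta_J\le1/(4\Lambda)$. Since $|U|\ge1/2$ and $\lambda\le1/(2\delta_J)$, the quantity $e^{\lambda U}\sigma(U/\delta_J)$ is within $\eta$ of $e^{\lambda U}\mathbb 1[U<0]$. Also, $e^{\lambda U}\sigma(U/\delta_0)=\frac12\kappa(U/\delta_0)$. Therefore

$$\beta=\frac12\,\mathbb E_\lambda\kappa(U/\delta_0)+\sum_{j=1}^J\mathbb E_\lambda f_{2^{-j-1}}(U/\delta_j)+O(\eta).$$

Apply Proposition 2 to each term, with $k=O(m\Lambda R^{3\gamma})$. The total error is $O(m\Lambda^2R^{3\gamma-3/2})$. It is small enough for

$$R=\Big\lceil\Lambda^{5/\gamma}+(C_2m^2\Lambda^2/\varepsilon)^{1/(3/2-3\gamma)}\Big\rceil,$$

which is admissible because $m\le N$. By (6), the time is

$$\tilde O(N+mR^{1+3\gamma})=\tilde O\big(N+m^{7/3+2\tau}\varepsilon^{-2/3-\tau}\big).$$

Finally, $7/3+2\tau\le3$ and $m=\tilde O(\log(2/p))$. ∎

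## B Null Expectations of Monotone Functions

The p-value is twice the null expectation of a threshold function of $S$. We now replace the threshold by an arbitrary monotone function, such as the rejection probability of a randomized one-sided test. For the uniform distribution on an interval, Novak (1992) showed that $n$ evaluations give optimal randomized error of order $n^{-3/2}$. Our lower bound is a discrete version of his. The upper bound nearly attains that rate in total running time, for every null distribution of the form (1).

**Theorem 3.** *Fix $\tau>0$. Let $\psi:\{0,\dots,W\}\to[0,1]$ be monotone and given by an oracle. With probability at least $0.99$, we can estimate $\mathbb E\psi(S)$ within $\varepsilon$ in $\tilde O(N+\varepsilon^{-2/3-\tau})$ time and oracle calls. Conversely, any algorithm with success probability at least $2/3$ needs $\Omega(\varepsilon^{-2/3})$ oracle calls in the worst case as $\varepsilon\to0$. This holds even for $N=O(\log(1/\varepsilon))$ and $L=O(\varepsilon^{-2/3})$.*

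*Proof.* Replacing $\psi$ by $1-\psi$ if necessary, assume that it is non-increasing. Take $R$ as in the proof of Theorem 1. For $j=1,\dots,R$, binary search finds the largest $T_j$ with $\psi(T_j)\ge j/R$. Set $T_j=-1$ if there is none. The function

$$\tilde\psi(s)=\frac1R\sum_{j=1}^R\mathbb 1[s\le T_j]$$

satisfies $0\le\psi-\tilde\psi\le1/R$. The proof of Theorem 1, with $T$ uniform on the list $(T_j)$, estimates $\mathbb E\tilde\psi(S)$ within $\varepsilon/2$. Lemma 2, Chebyshev's inequality and a median estimate $\mathbb E(\psi-\tilde\psi)(S)$ within $O(R^{-3/2})\le\varepsilon/2$.

For the lower bound, let $M$ be a power of two and take the weights $1,2,4,\dots,M$. Then $S$ is uniform on $\{0,\dots,2M-1\}$. For independent fair bits $y_0,\dots,y_{M-1}$, define

$$\psi(2j)=1-\frac jM,\qquad\psi(2j+1)=1-\frac{j+y_j}M .$$

This function is non-increasing, and $\mathbb E\psi(S)$ is a known constant minus $\sum_jy_j/(2M^2)$.

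After at most $M/2$ calls, at least $M/2$ of the bits remain independent and fair, conditionally on the algorithm's coins and observations. Their sum takes any given value with probability $O(M^{-1/2})$. The output is therefore within $\varepsilon$ with probability $O((\varepsilon M^2+1)M^{-1/2})$. Choose $M$ between $c\varepsilon^{-2/3}/2$ and $c\varepsilon^{-2/3}$, for a small constant $c>0$. For small $\varepsilon$, the success probability is then below $2/3$. ∎
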